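# The Price of Isotropy in Compact Relaxations for Labeling Problems with Piecewise Linear Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

For a smoothness prior with $K$ linear pieces and $L$ labels, Zach and Häne reduced the standard LP relaxation from $O(L^2)$ to $O(KL)$ unknowns per edge without weakening it. We ask whether such a saving remains possible once the grid bias is removed, that is, for the tight isotropic relaxation of Chambolle, Cremers and Pock. For exact reformulations the answer is negative. Among concave piecewise linear priors, only the $L^1$ prior can be represented with $o(L^2)$ second-order cones per pixel. We then determine the cost of a relative error $\varepsilon$. For Potts and truncated $L^1$ priors on planar images, the smallest linear or second-order cone formulation has size $L\min\{L,\varepsilon^{-2/5}\}$, up to a squared logarithm of the minimum. The upper bound is an explicit linear program, and it extends to all concave piecewise linear priors. In particular, sampling the boundary directions, which costs $L\varepsilon^{-1/2}$, is not optimal.

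## 1 Introduction

Convex relaxations are a standard tool for label assignment in computer vision, and with many labels their size becomes the main obstacle. The usual LP relaxation has $L^2$ unknowns per edge. Zach and Häne [18] showed that $O(KL)$ unknowns give the same relaxation if the prior is a function of the label difference with $K$ linear pieces.

On a pixel grid this relaxation favors axis-parallel boundaries. Continuously inspired formulations reduce the bias by measuring boundaries in the Euclidean norm. The strongest local one is the convex envelope of Chambolle, Cremers and Pock [3], treated for general metrics in [12] and related to the discrete LP in [19]. It has one norm constraint for every pair of labels. Weaker relaxations of linear size are known [12, 17], and savings are possible for product label spaces [7]. Two isotropic models of size $O(KL)$ are proposed in [18, Section 6], with no claim that they are tight.

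This leaves the question of whether a relaxation can be compact, isotropic and tight at once, and if not, how size trades against tightness. We show that exact tightness needs $\Omega(L^2)$ cones for every fixed concave piecewise linear prior other than $L^1$. For truncated priors we find the optimal trade-off up to logarithmic factors.

The natural baseline imposes the norm constraints along $O(\varepsilon^{-1/2})$ directions and applies the construction of [18] in each of them. This gives relative error $\varepsilon$ at size $O(KL\varepsilon^{-1/2})$. We lower the exponent to $2/5$ and prove that no smaller exponent is possible. We are not aware of an earlier superlinear lower bound for these relaxations.

Several of our tools are borrowed.

- **Lower bounds.** We use slack factorizations [8, 16], the hyperplane separation method (see [13]), and the reflections of Ben-Tal and Nemirovski [2]. The counting is inspired by bounds for superimposed codes [5]. For exact formulations we use Fawzi's observation on orthogonality in second-order cones [6], with a pigeonhole step in the spirit of [1].
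- **Upper bound.** We use a Lasry–Lions type regularization [11] and hashing by polynomials over a finite field, as in [4]. The fact that incoherent systems can beat uniform sampling is familiar from the theory of widths [9]. Sharing inequalities between distant parts of a convex set appears in [10, 15].

Section 2 fixes the setting and Section 3 states the results. Section 4 constructs the compact linear program. Sections 5 and 6 prove the lower bounds for approximate and exact formulations. These three sections can be read independently.

## 2 Background

### 2.1 Notations

The label set is $\mathcal L=\{0,\dots,L-1\}$ with $L\ge2$. We consider minima of $L^1$-type priors, as in [18]:

$$\vartheta(0)=0,\qquad \vartheta(h)=\min_{1\le k\le K}\{\alpha_k|h|+\beta_k\}>0\quad(h\neq0),\tag{1}$$

where $\alpha_k,\beta_k\ge0$. For $h>0$, the function $\vartheta(h)$ is nondecreasing and $\vartheta(h)/h$ is nonincreasing. The *range* of the prior is the least $T\ge1$ with $\vartheta(T)=\vartheta(L-1)$. Examples are the Potts prior $\min\{|h|,1\}$ and the truncated $L^1$ prior $\min\{|h|,T\}$.

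We write $\|\cdot\|$ for the Euclidean norm, $[y]_\pm=\max\{\pm y,0\}$, and $u(\phi)=(\cos\phi,\sin\phi)$. Implied constants are absolute unless a prior is said to be fixed.

### 2.2 The Tight Isotropic Relaxation

Each pixel $s$ carries a vector $x_s$ in the probability simplex $\Delta^L$. If $t$ and $r$ are its right and lower neighbors, put $\nabla x_s^i=(x_t^i-x_s^i,\;x_r^i-x_s^i)$. Define

$$\mathcal D=\{p\in(\mathbb R^2)^L:\ \|p_j-p_i\|\le\vartheta(j-i)\ \text{ for all } i,j\},\qquad \Psi(\xi)=\max_{p\in\mathcal D}\sum_i\langle p_i,\xi_i\rangle,\tag{2}$$

for $\xi\in(\mathbb R^2)^L$ with $\sum_i\xi_i=0$. Given unary costs $\theta_s^i$, the tight relaxation [3, 12] minimizes

$$E_{\rm tight}(\mathbf x)=\sum_{s,i}\theta_s^ix_s^i+\sum_s\Psi(\nabla x_s).$$

A *jump* from $i$ to $j$ with unit normal $u$ is the vector $\xi$ with $\xi_j=u$, $\xi_i=-u$ and all other entries zero. By polarity, $\Psi$ is the largest convex, positively homogeneous function that charges every such jump at most $\vartheta(j-i)$.

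### 2.3 Formulations and Their Size

A function $\Phi$ on $(\Delta^L)^3$ is *$\varepsilon$-tight* if

$$\Psi(\nabla x_s)/(1+\varepsilon)\le\Phi(x_s,x_t,x_r)\le\Psi(\nabla x_s).$$

A *formulation* of a set describes it by linear equations, linear inequalities and second-order cone constraints, with arbitrary auxiliary unknowns. A formulation of a function is a formulation of its epigraph.

The *size* of a formulation is the number of linear inequalities plus the total dimension of the cones. After redundancies are removed, a formulation of size $N$ has $O(N+L)$ unknowns and equations. Larger cones can be split into three-dimensional ones at a constant factor in size [2].

Let $N(\varepsilon)$ be the least size of a formulation of an $\varepsilon$-tight function. Dualizing (2) gives $N(0)=O(L^2)$. The lower bounds use the following version of the factorization theorem [8, 16].

**Lemma 1.** *Suppose an $\varepsilon$-tight function, $\varepsilon\ge0$, has a formulation with $N_1$ inequalities and $N_2$ cones. Then for all $p\in\mathcal D$, $i\ne j$ and unit vectors $u$,*

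$$1+\varepsilon-\frac{\langle u,p_j-p_i\rangle}{\vartheta(j-i)}=\sum_k\langle a_k(p),\,b_k(i,j,u)\rangle,\tag{3}$$

*with at most $N_1+N_2+1$ terms. In at most $N_2$ terms, both factors take values in one of the given cones. In the other terms they are nonnegative scalars.*

*Proof.* Restrict the epigraph by the following equations: $x_s$ is uniform, $\nabla x_s=c\xi$, and the height is $c$. For small $c>0$, the resulting set of vectors $\xi$ contains every jump divided by its cost $\vartheta(j-i)$. It is contained in $\{\Psi\le1+\varepsilon\}$. Hence $1+\varepsilon-\langle p,\xi\rangle$ is nonnegative on it.

If a cone constraint is never satisfied strictly, its values lie in a single ray, and we replace it by equations and one inequality. By averaging, the remaining cone constraints can be satisfied strictly at the same time.

Conic duality now writes $1+\varepsilon-\langle p,\xi\rangle$, on the feasible set, as a nonnegative constant plus the constraint values paired with dual multipliers $a_k(p)$. Evaluate this identity at one feasible point above each scaled jump. ∎

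## 3 The Main Results

**Theorem 1.** *Let $\vartheta$ be a prior (1) with $K$ pieces and range $T$. Let $0<\varepsilon\le1/20$ and $\mu=\min\{L/T,\varepsilon^{-2/5}\}$. There are absolute constants $c,C>0$ such that*

$$c\,\frac LT\,\frac{\mu}{\log^2(2\mu)}\ \le\ N(\varepsilon)\ \le\ C\,L\,\min\{L,\ (K+\log T)\,\varepsilon^{-2/5}\}.$$

*The size $O((K+\log T)L\varepsilon^{-2/5})$ is attained by a linear program.*

For any fixed truncated prior, including the Potts prior, the two bounds differ by a factor $O(\log^2(2\mu))$.

*Proof.* We use Proposition 1 from Section 4 and Proposition 2 from Section 5.

*Upper bound.* It suffices to give a linear formulation of the stated size for a polyhedron $\mathcal P$ with $\mathcal D\subseteq\mathcal P\subseteq(1+\varepsilon)\mathcal D$. Its support function divided by $1+\varepsilon$ is then $\varepsilon$-tight, and LP duality supplies a formulation of that function.

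Proposition 1 treats a block of constraints $\|p_j-p_i\|\le r_i+r_j'$ for $(i,j)\in I\times J$, with radii in $[0,R]$. It enforces them up to an additive error $\varepsilon R$ at size $O((|I|+|J|)\varepsilon^{-2/5})$. We let $\mathcal P$ be an intersection of such blocks.

One block with $I=J=\mathcal L$ and all radii equal to $\vartheta(T)/2$ covers the pairs with $|j-i|\ge T$.

For each $1\le h<T$, choose a minimizing piece $k$ in (1), so that each piece is used on an interval of values of $h$. Let $b$ be the power of two with $b\le h<2b$. Only $O(K+\log T)$ pairs $(k,b)$ occur. For each of them and each positive multiple $a$ of $b$ below $L$, use the block

$$I=[a-b,a)\cap\mathcal L,\quad J=[a,a+2b)\cap\mathcal L,\quad r_i=\alpha_k(a-i)+\beta_k,\quad r'_j=\alpha_k(j-a).$$

These constraints hold on $\mathcal D$, and they include the defining constraint of every pair with $j-i=h$. We may take $R=2\alpha_kb+\beta_k\le2\vartheta(h)$, so accuracy $\varepsilon/2$ suffices. The blocks for one pair $(k,b)$ have total size $O(L\varepsilon^{-2/5})$.

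*Lower bound.* Consider the $L'=\lceil L/T\rceil\ge2$ labels $0,T,2T,\dots$, and assign to them any points of diameter at most $\vartheta(T)$. Interpolate linearly between them and continue constantly after the last one. Then

$$\|p_j-p_i\|\le\vartheta(T)\min\{|j-i|/T,\,1\}\le\vartheta(j-i),$$

so $p\in\mathcal D$. Hence (3) restricts to a decomposition for the Potts prior on $L'$ labels. Apply Proposition 2 with

$$m=\min\{\lfloor L'/2\rfloor,\lfloor(20\varepsilon)^{-2/5}\rfloor\}=\Theta(\mu),\qquad n=L'-m.\qquad∎$$

For exact formulations the logarithm disappears, and the prior need not be truncated.

**Theorem 2.** *Suppose $\vartheta$ agrees with a piece $\alpha h+\beta$, where $\beta>0$, at $2n$ consecutive values $h\in\{1,\dots,L-1\}$. Then every exact formulation of $\Psi(\nabla x_s)$ contains at least $n^2/12$ second-order cones. This holds regardless of their dimensions and of the number of linear constraints.*

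The proof is given in Section 6.

*Remark 1.* Fix a prior and let $L$ grow. If its last piece has $\beta>0$, then $N(0)=\Theta(L^2)$ by Theorem 2. Otherwise $\vartheta(h)=\alpha|h|$ for all integers $h$, and the $L-1$ constraints between consecutive labels already define $\mathcal D$. So the $L^1$ prior is the only prior (1) for which an isotropic model of size $O(KL)$ can equal the tight relaxation for all $L$.

*Remark 2.* For a fixed truncated prior, Theorem 1 shows that the error of formulations of size $O(L)$ stays bounded away from zero. It also shows that nearly quadratic size is needed already at $\varepsilon=L^{-5/2}$.

*Remark 3.* Like the per-edge counts in [18], our bounds concern the unknowns and constraints of a single smoothness term. We make no claim about sparsity of the constraint matrix or about practical running time.

## 4 A Compact Linear Program for Blocks of Norm Constraints

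**Proposition 1.** *Let $I,J\subseteq\mathcal L$ be nonempty, let $R>0$ and $r_i,r_j'\in[0,R]$, and let $0<\varepsilon\le1$. There is a polyhedron with a linear formulation of size $O((|I|+|J|)\varepsilon^{-2/5})$ that contains every $p$ satisfying*

$$\|p_j-p_i\|\le r_i+r_j'\qquad(i\in I,\ j\in J),\tag{4}$$

*and all of whose points satisfy (4) up to an additive error $\varepsilon R$.*

We group the labels in a binary tree and attach a function of the direction to each group. The function of a small group has few breakpoints, so its fine detail can be hashed into few unknowns. Large groups need more unknowns, but there are few such groups.

### 4.1 From Norms to Quadratic Polynomials

Let $w(z)=(1-z^2,2z)$, so that $\|w(z)\|=1+z^2$. Fix $i_0\in I$ and put

$$F_i(z)=\frac{r_i(1+z^2)+\langle w(z),p_i-p_{i_0}\rangle}{10R},\qquad G_j(z)=\frac{r'_j(1+z^2)-\langle w(z),p_j-p_{i_0}\rangle}{10R}.$$

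The coefficients of these polynomials are affine in $p$. If (4) holds, all points involved lie within $4R$ of $p_{i_0}$. Therefore

$$|F_i''|\le1,\qquad|G_j''|\le1,\qquad F_i+G_j\ge0\ \text{ on }\mathbb R.\tag{5}$$

For an integer $S\ge1$ set $q=4^S$ and $M=32^S$, so that $q^5=M^2$. Let $\Gamma=\{0,1/M,\dots,1-1/M\}$. We will construct a linear system of size $O((|I|+|J|)q^2)$ that is solvable whenever (5) holds, and whose solvability implies

$$F_i+G_j\ge-O(M^{-2})\quad\text{on }\Gamma.\tag{6}$$

This proves Proposition 1. Indeed, use the system four times, rotating $w$ by multiples of $\pi/2$. Consecutive tested directions differ by an angle of at most $2/M$, so (6) gives

$$\|p_j-p_i\|\cos(1/M)\le r_i+r_j'+O(RM^{-2}).$$

The error in (4) is thus $O(RM^{-2})$. The least $S$ that makes it at most $\varepsilon R$ has $q^2=M^{4/5}=O(\varepsilon^{-2/5})$.

From now on we treat $I$ and $J$ as disjoint index sets. By repeating polynomials we may assume $|I|=|J|=2^\Lambda$.

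### 4.2 Smooth Envelopes

For nonempty $B\subseteq I$, define $H_B$ by letting $H_B(z)+z^2$ be the largest convex function below $\min_{i\in B}F_i(z)+z^2$. For $B\subseteq J$, use the polynomials $G_j$ instead.

**Lemma 2.** *Assume (5). Each $H_B$ is $C^1$ and piecewise quadratic, with at most $4|B|$ pieces and $-2\le H_B''\le1$. Moreover,*

$$H_{\{i\}}=F_i,\qquad H_{\{j\}}=G_j,\qquad H_B\ge H_{B'}\ \text{ for } B\subseteq B',\qquad H_I+H_J\ge0.$$

*Proof.* Each $F_i+z^2$ is a strictly convex quadratic, and so is its convex conjugate. Two distinct quadratics cross at most twice, so the maximum of the $|B|$ conjugates has at most $2|B|-1$ pieces [14]. This maximum is strictly convex and superlinear. Its conjugate $H_B+z^2$ is therefore finite and $C^1$.

Each piece of the maximum yields an arc of some $F_i+z^2$, and each breakpoint yields at most one affine piece. This proves the first assertion. The claims about singletons and inclusion are immediate.

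Finally, $z^2-G_j$ is convex and lies below every $F_i+z^2$, so $-G_j\le H_I$. Hence the convex function $z^2-H_I$ lies below every $G_j+z^2$, which gives $-H_I\le H_J$. ∎

### 4.3 Hashed Splines

Divide $[0,1)$ into $q^2$ equal half-open *cells*. For $0\le s\le S$, divide each cell into $2^s$ *$s$-intervals* of length $h_s=2^{-s}q^{-2}$. The left endpoints of the $S$-intervals form $\Gamma$.

An *$s$-spline* is a function that is a polynomial of degree at most two on every $s$-interval. It need not be continuous. On each interval, rescaled to $[0,1]$, we use the Bernstein basis $(1-y)^2$, $2y(1-y)$, $y^2$. The coefficients of a spline $f$ in this basis are at most $3\sup|f|$ in absolute value. We call $f$ *positive* if all its coefficients are nonnegative. This holds whenever $f$ is nonnegative and monotone on each $s$-interval.

**Hashing the cells.** Index the cells by $a\in\mathbb F_q^2$, and put $\chi_\ell(a)=\ell a_1+\ell^2a_2$ for $\ell\in\mathbb F_q$. Fix additive subgroups $V_1\subset\dots\subset V_{2S}=\mathbb F_q$ with $|V_k|=2^k$.

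For $1\le k\le 2S$, a *$k$-class* is the preimage of a coset of $V_k$ under some $\chi_\ell$. Define the matrix

$$\psi_k(a,a')=\tfrac1q\,\#\{\ell:\ \chi_\ell(a)-\chi_\ell(a')\in V_k\}.$$

For $k\le0$, the $k$-classes are the single cells and $\psi_k$ is the identity. We need three properties.

1. There are at most $q^22^{-[k]_+}$ $k$-classes.
2. The diagonal entries of $\psi_k$ equal $1$, and the other entries are at most $2^{k+1}/q$. This is because a nonconstant polynomial of degree at most two takes each value at most twice.
3. For $k\le k'$, each column of $\psi_k$ and of $\psi_{k'}-\psi_k$ is a nonnegative combination of indicators of $k$-classes. For $k\ge1$ this holds because $V_{k'}\setminus V_k$ is a union of cosets of $V_k$. For $k\le0$ it only says that the entries are nonnegative.

Write a point of $[0,1)$ as $(a,y)$, where $a$ is its cell and $y$ its offset in the cell. The matrices act on functions by $(\psi f)(a,y)=\sum_{a'}\psi(a,a')f(a',y)$.

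**The cones.** For an integer $\lambda\ge0$ put

$$k(s,\lambda)=\lceil3s/2\rceil-\lambda,$$

which is at most $2S$. Let $\mathcal C_\lambda\subseteq\mathbb R^\Gamma$ be the convex cone generated by the functions $(a,y)\mapsto\mathbf 1_X(a)\,b(y)$. Here $0\le s\le S$, the set $X$ is a $k(s,\lambda)$-class, and $b$ is a Bernstein basis function on one of the $2^s$ $s$-intervals of a cell, extended by zero.

All elements of $\mathcal C_\lambda$ are nonnegative. By property 1, the number of generators is at most

$$3q^2\sum_{s\ge0}2^{\,s-[3s/2-\lambda]_+}=O(2^{2\lambda/3}q^2).\tag{7}$$

By property 3, if $f$ is a positive $s$-spline and $k=k(s,\lambda)\le k'\le 2S$, then

$$\psi_kf\in\mathcal C_\lambda\qquad\text{and}\qquad(\psi_{k'}-\psi_k)f\in\mathcal C_\lambda.\tag{8}$$

In particular, taking $s=0$, the cone contains every nonnegative function that is constant on each cell.

The next lemma shows that the cone itself can certify that the hashing error is small.

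**Lemma 3.** *For $0\le s\le S$, let $f_s$ be an $s$-spline that vanishes outside $O(2^\lambda)$ cells and satisfies $|f_s|=O(h_s^2)$. Let $k_s=k(s,\lambda)$ and $k_s\le k'_s\le\min\{k_s+2,2S\}$. Then for some constant $\delta=O(2^{-\lambda/3}M^{-2})$,*

$$\delta+\sum_s(\psi_{k'_s}-\psi_{k_s})f_s\in\mathcal C_\lambda .$$

*Proof.* Put $D_s=\psi_{k_s'}-\psi_{k_s}$. Let $e_s$ equal $3\sup|f_s|$ on the cells where $f_s$ does not vanish identically, and zero elsewhere. Then $f_s+e_s$ is positive, so $D_s(f_s+e_s)\in\mathcal C_\lambda$ by (8).

The matrix $D_s$ has zero diagonal. By property 2, the cellwise constant function $D_se_s$ is therefore at most

$$\eta_s=O\big(h_s^2\cdot2^\lambda\cdot2^{3s/2-\lambda}/q\big)=O(2^{-s/2}q^{-5}).$$

Thus $\eta_s-D_se_s\in\mathcal C_\lambda$. Adding the two memberships gives $\eta_s+D_sf_s\in\mathcal C_\lambda$.

Finally, $D_s=0$ unless $k_s'\ge1$, which requires $s\ge2\lambda/3-1$. The sum of $\eta_s$ over these $s$ is $O(2^{-\lambda/3}q^{-5})$. ∎

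**The hashing operator.** For a piecewise quadratic function $H$, let $Q_sH$ be the $s$-spline that agrees with $H$ just to the right of the left endpoint of each $s$-interval. Set $Q_{-1}=0$ and define

$$P_\lambda H=\sum_{s=0}^S\psi_{k(s,\lambda)}(Q_sH-Q_{s-1}H).$$

The operator $P_\lambda$ is linear. It fixes quadratic polynomials, since $\psi_{k(0,\lambda)}$ is the identity.

**Lemma 4.** *There is an absolute constant $C_0$ such that the following holds with $\delta_\lambda=C_02^{-\lambda/3}M^{-2}$. Let $H\in C^1(\mathbb R)$ be piecewise quadratic, with at most $8\cdot2^\lambda$ pieces and $|H''|\le4$.*

*(a) If $\lambda\ge1$, then $P_{\lambda-1}H-P_\lambda H+\delta_\lambda\in\mathcal C_\lambda$.*

*(b) If $H\ge0$ on $\mathbb R$, then $P_\lambda H+\delta_\lambda\in\mathcal C_\lambda$.*

*Proof.* Call a cell *ordinary* if $H$ is a single monotone polynomial on it, and *special* otherwise. There are $O(2^\lambda)$ special cells. We have $Q_sH=H$ on ordinary cells, $|H-Q_sH|\le4h_s^2$ on all cells, and $Q_SH=H$ on $\Gamma$.

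(a) The terms with $s=0$ cancel. Apply Lemma 3 with $f_0=0$, with $f_s=Q_sH-Q_{s-1}H$ for $s\ge1$, and with $k_s'=k(s,\lambda-1)$.

(b) We construct an increasing sequence of lower approximations of $H$. On each $s$-interval, let $A_s$ be the tangent to $H$ at the left endpoint, lowered by $4h_s^2$. Then

$$2h_s^2\le H-A_s\le6h_s^2 .$$

Since $6h_{s+1}^2\le 2h_s^2$, it follows that $A_s\le A_{s+1}\le H$.

For $0\le s<S$, define $U_s$ as follows. On ordinary cells, $U_s=H$. On an $s$-interval of a special cell, $U_s=A_s$ if $A_s\ge0$ throughout the interval, and $U_s=0$ otherwise. With $U_{-1}=0$ and $U_S=H$ we obtain

$$0=U_{-1}\le U_0\le\dots\le U_S=H.$$

We claim that $H-U_s\le15h_s^2$. Only an interval on which $A_s$ is negative somewhere needs checking. At such a point, $H\le6h_s^2$. Since $H\ge0$ on $\mathbb R$ and $H''\le4$, we have $(H')^2\le8H$. So $H\le(6+\sqrt{48}+2)h_s^2<15h_s^2$ on the whole interval, as claimed.

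With $k_s=k(s,\lambda)$, summation by parts gives, on $\Gamma$,

$$P_\lambda H=\sum_{s=0}^S\psi_{k_s}(U_s-U_{s-1})+\sum_{s=0}^{S-1}(\psi_{k_{s+1}}-\psi_{k_s})(U_s-Q_sH).$$

For $s<S$, the $s$-spline $U_s-U_{s-1}$ is nonnegative and monotone on each $s$-interval, hence positive. For $s=S$, the difference agrees on $\Gamma$ with a nonnegative piecewise constant $S$-spline. The first sum therefore lies in $\mathcal C_\lambda$ by (8).

Each $U_s-Q_sH$ is an $s$-spline of magnitude $O(h_s^2)$ that vanishes on ordinary cells. Lemma 3 applies to the second sum. ∎

### 4.4 The Linear Program

Arrange $I$ and $J$ as the leaves of two complete binary trees, and identify each node with its set of leaves. Introduce an unknown $v_B\in\mathbb R^\Gamma$ for each node $B$, and impose

$$\begin{aligned}
&v_{\{i\}}=F_i|_\Gamma,\qquad v_{\{j\}}=G_j|_\Gamma,\\
&v_B-v_{B'}+2\delta_\lambda\in\mathcal C_\lambda\qquad\text{if $B'$ is the parent of $B$ and $|B'|=2^\lambda$},\\
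&v_I+v_J+\delta_\Lambda\in\mathcal C_\Lambda .
\end{aligned}\tag{9}$$

*Size.* Each membership is expressed with one nonnegative unknown per generator, and there are no other inequalities. The unknowns $v_B$ can be eliminated through the equations. By (7), the size is

$$\sum_{\lambda=0}^\Lambda O\big(2^{\Lambda-\lambda}\,2^{2\lambda/3}q^2\big)=O(2^\Lambda q^2).$$

*Solvability implies (6).* Add the constraints along the paths from $i$ and from $j$ to the two roots, together with the last constraint. This gives $F_i+G_j\ge-5\sum_\lambda\delta_\lambda=-O(M^{-2})$ on $\Gamma$.

*Condition (5) implies solvability.* Take $v_B=P_\lambda H_B$ for $|B|=2^\lambda$. The equations at the leaves hold. For a child $B$ of a node $B'$ with $|B'|=2^\lambda$,

$$v_B-v_{B'}=(P_{\lambda-1}H_B-P_\lambda H_B)+P_\lambda(H_B-H_{B'}).$$

By Lemma 2, Lemma 4(a) applies to the first term and Lemma 4(b) to the second. Lemma 4(b) also applies to $H_I+H_J$, which gives the last constraint. This completes the proof of Proposition 1. ∎

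## 5 A Matching Lower Bound

**Proposition 2.** *Consider the Potts prior on $n+m$ labels, with $n,m\ge1$ and $0\le\varepsilon\le m^{-5/2}/20$. Every decomposition (3) into scalar terms and three-dimensional cone terms has $\Omega(nm/\log^2(2m))$ terms.*

We select a finite submatrix of (3). We then give a linear functional that is large on this matrix and small on every possible term.

### 5.1 Configurations with Two Clusters

Denote the points by $p_1,\dots,p_n$ and $p'_1,\dots,p'_m$. Let $u_j=u(j/m)$ and $\gamma=\sin\frac1{2m}$. For $t\in\{1,\dots,m\}$ and $\sigma\in\{\pm1\}^n$, put

$$w=u\Big(\frac{t-1/2}{m}+\frac\pi2\Big),\qquad p_i=\gamma\sigma_iw,\qquad p_j'=u_j-\gamma\tau_jw,$$

where $\tau_j=1$ for $j\ge t$ and $\tau_j=-1$ for $j<t$. The number

$$\rho_j=\tau_j\langle u_j,w\rangle=\sin\frac{|j-t+1/2|}{m}$$

lies in $[\gamma,(2m-1)\gamma]$, and $\rho_t=\gamma$.

These configurations belong to $\mathcal D$:

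- If $\sigma_i=-\tau_j$, then $p_j'-p_i=u_j$.
- If $\sigma_i=\tau_j$, then $\|p'_j-p_i\|^2=1-4\gamma\rho_j+4\gamma^2\le1$.
- Distances within either group are at most $(m-1)/m+2\gamma\le1$.

The slack $1-\langle u_j,p_j'-p_i\rangle$ is $0$ in the first case and $2\gamma\rho_j$ in the second.

Let $\eta=1/(8\sqrt m)$. Since $2\gamma^2\eta\ge m^{-5/2}/20$, we may assume $\varepsilon=2\gamma^2\eta$, at the cost of one constant term. Restrict (3) to the rows $(t,\sigma)$ and to the columns $(i,j)$ with direction $u_j$, and divide by $2\gamma^2$. The resulting matrix $A$ has three properties.

- It equals $\eta$ at the *tight* entries, which are those with $\sigma_i=-\tau_j$.
- It equals $1+\eta$ at the entries with $j=t$ and $\sigma_i=1$.
- All its entries are at most $2m$.

For a matrix $Z$ of the same shape, and with $\sigma$ uniformly random, define

$$W(Z)=\sum_{t=1}^m\mathbb E_\sigma\Big[\sum_{i:\sigma_i=1}Z_{t\sigma}(i,t)-3\sum_{i:\sigma_i=-1}Z_{t\sigma}(i,t)-\eta\sum_{(i,j)\text{ tight}}Z_{t\sigma}(i,j)\Big].$$

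Each column is tight with probability $1/2$, so

$$W(A)=\tfrac{nm}2\,(1-2\eta-\eta^2m)\ge nm/4.\tag{10}$$

### 5.2 Linear Inequalities

Fix a set $R$ of columns. For a row $(t,\sigma)$, let $c^\pm$ count the columns $(i,t)\in R$ with $\sigma_i=\pm1$, and let $d$ count the tight columns in $R$. Put $y_\theta=c^+-3c^--\theta d$.

**Lemma 5.** *For $0<\theta\le1$ we have $\sum_t\mathbb E_\sigma[y_\theta]_+=O(1/\theta)$.*

*Proof.* Let $n_i$ be the number of $j$ with $(i,j)\in R$, and let $a_i(t)$ count those with $j<t$. Label $i$ contributes $a_i(t)$ to $d$ if $\sigma_i=1$, and $n_i-a_i(t)$ otherwise. Hence

$$\mathbb E\,e^{-\theta d/2}=\prod_i\phi_i(t),\qquad\phi_i(t)=\tfrac12\big(e^{-\theta a_i(t)/2}+e^{-\theta(n_i-a_i(t))/2}\big).$$

Also $\mathbb E\,e^{(c^+-3c^-)/2}\le1$, because $e^{1/2}+e^{-3/2}<2$. The inequality $[y]_+\le4e^{y/4}$ and Cauchy–Schwarz give

$$\mathbb E[y_\theta]_+\le4\prod_i\phi_i(t)^{1/2}.$$

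Put $\kappa_i=\min\{1,\theta n_i\}$ and $\kappa=\sum_i\kappa_i$. Then $\phi_i(t)\le\frac12(1+e^{-\kappa_i/4})\le e^{-\kappa_i/10}$. A value $t$ contributes only if $(i,t)\in R$ for some $i$. Keeping the factor of that label and bounding the others, we get

$$\sum_t\mathbb E[y_\theta]_+\le4e^{(1-\kappa)/20}\sum_i\ \sum_{t:(i,t)\in R}\phi_i(t)^{1/2}.$$

In the inner sum, $a_i(t)$ runs through $0,\dots,n_i-1$. That sum is at most $n_i$, and also at most $2\sum_{a\ge0}e^{-\theta a/4}\le10/\theta$. It is therefore at most $10\kappa_i/\theta$. The total is at most $40\kappa e^{(1-\kappa)/20}/\theta=O(1/\theta)$. ∎

**Lemma 6.** *If $Z$ has rank at most one and $0\le Z\le A$ entrywise, then $W(Z)\le O(\log(1+\max Z/\eta))$.*

*Proof.* First let $Z_{t\sigma}(i,j)=\zeta(t,\sigma)\mathbf 1_R(i,j)$, so that $W(Z)=\sum_t\mathbb E[\zeta y_\eta]$. If $y_\eta>0$, then $c^+\ge1$ and so $\zeta\le2$. If $d\ge1$, then $\zeta\le\eta$. If $d=0$, then $y_\eta=y_1$. In all cases

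$$\zeta y_\eta\le\eta[y_\eta]_++2[y_1]_+ ,$$

and Lemma 5 gives $W(Z)\le O(1)$. The same lemma also gives $W(Z)\le O(\max Z/\eta)$.

In general, write $Z=\zeta g$ with nonnegative factors, where $g$ depends on the column and $\max g=1$. Then

$$Z=\int_0^1 v\,\zeta\,\mathbf 1_{\{g>v\}}\,\frac{dv}v .$$

Each matrix $v\zeta\mathbf 1_{\{g>v\}}$ is of the first kind and lies below $Z$. Therefore

$$W(Z)\le O(1)\int_0^1\min\{1,\,v\max Z/\eta\}\,\frac{dv}v=O(\log(1+\max Z/\eta)).\qquad∎$$

### 5.3 Second-Order Cones

**Lemma 7.** *Every three-dimensional cone term $Z\le A$ satisfies $W(Z)\le O(\log^2(2m))$.*

*Proof.* The cone is isomorphic to the cone of positive semidefinite $2\times2$ matrices. So we may write $Z=\operatorname{tr}(XY)$, where $X\succeq0$ depends on the row and $Y\succeq0$ on the column.

If the convex hull of the matrices $Y$ contains no positive definite matrix, then $Z$ has rank at most one and Lemma 6 applies. Otherwise, choose an element of the hull with maximal determinant and make it the identity by a congruence, applying the dual congruence to $X$. Optimality gives $\operatorname{tr}Y\le2$ for every column. Moreover $\operatorname{tr}X$ is a convex combination of entries of $Z$, so $\operatorname{tr}X\le2m$.

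Write $X=x_0\mathrm{Id}+x_1\Pi$ and $Y=y_0\mathrm{Id}+y_1\Pi'$, with nonnegative coefficients and orthogonal projections $\Pi,\Pi'$ of rank one. Then

$$Z=x_0\operatorname{tr}Y+x_1y_0+\tfrac12x_1y_1\big(1-\cos(\phi_0-\omega_0)\big),$$

where $\phi_0\in[-\pi,\pi]$ depends only on the row and $\omega_0\in[-\pi,\pi]$ only on the column.

Following [2], fold the angles by $\phi_{\ell+1}=|\phi_\ell|-\pi2^{-\ell-1}$, and likewise for $\omega_\ell$. Then $|\phi_\ell|,|\omega_\ell|\le\pi2^{-\ell}$. Telescoping the differences $\cos(\phi_{\ell+1}-\omega_{\ell+1})-\cos(\phi_\ell-\omega_\ell)$ gives

$$1-\cos(\phi_0-\omega_0)=2\sum_{\ell\ge0}\big([\sin\phi_\ell]_+[\sin\omega_\ell]_-+[\sin\phi_\ell]_-[\sin\omega_\ell]_+\big).$$

Thus $Z$ is a convergent sum of nonnegative matrices of rank at most one. Each $\ell$ contributes $O(1)$ of them, with entries $O(m4^{-\ell})$. All of them lie below $A$, so Lemma 6 yields

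$$W(Z)\le\sum_{\ell\ge0}O\big(\log(1+m4^{-\ell}/\eta)\big)=O(\log^2(2m)).\qquad∎$$

All terms in the decomposition of $A$ are nonnegative, so each lies below $A$. Proposition 2 now follows from (10), Lemmas 6 and 7, and the linearity of $W$. ∎

## 6 Exact Formulations

We now prove Theorem 2. The idea is that one cone cannot serve two label pairs that are tight at the same time in unrelated directions. We say that $(i,j)$ is *tight in direction $u$* if $p_j-p_i=\vartheta(j-i)u$.

### 6.1 A Collinear Configuration

Let $\vartheta(h)=\alpha h+\beta$ for $h_0\le h\le h_0+2n-1$, and put

$$I=\{0,\dots,n-1\},\qquad J=\{n+h_0,\dots,2n+h_0-1\}.$$

Labels above $\max J$ will be placed at the same point as $\max J$. Since $\vartheta$ is nondecreasing, we can ignore them.

Set $f_i=\alpha i$ on $I$ and $f_j=\alpha j+\beta$ on $J$, and interpolate linearly in between. Then $f_j-f_i=\vartheta(j-i)$ on $I\times J$. Every other pair $a<b$, with $h=b-a$, satisfies

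$$0\le f_b-f_a\le\alpha h+\beta\frac{\min\{h,h_0\}}{h_0+1}<\alpha h+\beta\frac{\min\{h,h_0\}}{h_0}\le\vartheta(h).\tag{11}$$

Shift $f$ so that $f_i=-r_i<0$ on $I$ and $f_j=r_j>0$ on $J$. The radii $r$ are nonincreasing on $I$ and nondecreasing on $J$.

All directions below lie in one sufficiently short arc around $(1,0)$. The configurations we build are then close to $p_a=(f_a,0)$, so by (11) only the constraints on $I\times J$ need checking.

### 6.2 Choosing the Directions

Take a decomposition (3) with $\varepsilon=0$. A map on an infinite set is constant or injective on some infinite subset. Apply this finitely many times, to the rays spanned by the vectors $b_k(e,u)$. We obtain an infinite set of directions on which, for every term $k$ and every $e\in I\times J$, one of the following holds:

- the vectors $b_k(e,u)$ are all zero, or are all positive multiples of one another;
- the vectors $b_k(e,u)$ are nonzero and pairwise nonparallel.

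Let $R_k\subseteq I\times J$ be the set of pairs of the second kind. It is empty for scalar terms.

From the infinite set, take a strictly monotone sequence of directions. Let $w$ be its first element and $u_\infty\neq w$ its limit. Choose $u_1,u,u_2$, in this order, far along the sequence. By excluding finitely many candidates at each step, we can ensure that

$$b_k(e,v)\text{ and }b_k(e',v')\text{ are nonparallel}\tag{12}$$

whenever $e,e'\in R_k$ and $v,v'$ are distinct members of $\{w,u_1,u,u_2\}$.

### 6.3 Counting the Cones

Fix $Y\subseteq I\cup J$ and $e=(i,j)\in I\times J$. Place the labels as follows:

$$\begin{aligned}
&p_i=-r_iu,\qquad p_j=r_ju,\\
&p_{j'}=p_i+(r_i+r_{j'})u_1&&\text{for } j'\in J\cap Y,\ j'>j,\\
&p_{i'}=p_j-(r_{i'}+r_j)u_2&&\text{for } i'\in I\cap Y,\ i'<i,\\
&p_a=f_aw&&\text{for all other labels } a.
\end{aligned}$$

The pair $e$ is tight in direction $u$. The following pairs, which we call the *companions* of $e$, are tight as well:

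- the pairs $(i,j')$ above, in direction $u_1$;
- the pairs $(i',j)$ above, in direction $u_2$;
- the pairs of $I\times J$ with both labels outside $Y\cup\{i,j\}$, in direction $w$.

We check that $p\in\mathcal D$. Since $u$ lies between $u_1$ and $u_2$,

$$\|u_1+u_2-u\|^2=1+2\langle u-u_1,u-u_2\rangle\le1.$$

Hence the vector

$$p_{j'}-p_{i'}=(r_i+r_j)(u_1+u_2-u)+(r_{j'}-r_j)u_1+(r_{i'}-r_i)u_2$$

has norm at most $r_{i'}+r_{j'}$. A pair $(a,b)\in I\times J$ with both labels placed by the last rule is tight. If exactly one of them is placed by that rule, their distance tends to a value below $r_a+r_b$ as $u_1,u,u_2\to u_\infty$, because $u_\infty\ne w$. So $p\in\mathcal D$, provided the three directions were chosen far enough along the sequence.

For this $p$, the left side of (3) vanishes at $(e,u)$ and is positive at $(e,u_1)$. Some term $k$ therefore has

$$\langle a_k(p),b_k(e,u)\rangle=0<\langle a_k(p),b_k(e,u_1)\rangle.$$

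It follows that $e\in R_k$ and $a_k(p)\ne0$. The vectors of a second-order cone that are orthogonal to a given nonzero vector of the cone are all parallel, by the equality case of Cauchy–Schwarz (cf. [6, Fact 1]). By (12), $R_k$ contains no companion of $e$.

Now choose $Y$ uniformly at random. We have shown that

$$n^2\le\sum_k\sum_{e\in R_k}\Pr[R_k\text{ contains no companion of }e].\tag{13}$$

Fix $k$ with $R_k\neq\emptyset$, and view $R_k$ as a bipartite graph. By König's theorem it has a matching and a vertex cover of the same size $\nu$. Assign each edge to one of its endpoints in the cover.

The probability in (13) has two upper bounds. At least $\nu-2$ matching edges are disjoint from $e$, and each is independently a companion with probability $1/4$. This gives the bound $(3/4)^{\nu-2}$. Next, let $d$ be the number of edges at the cover vertex of $e$ that have a larger label difference than $e$. Each is independently a companion with probability $1/2$, which gives the bound $2^{-d}$.

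Taking the geometric mean of the two bounds, the inner sum in (13) is at most

$$\nu\,(3/4)^{\nu/2-1}\sum_{d\ge0}2^{-d/2}<12.$$

So at least $n^2/12$ of the sets $R_k$ are nonempty. Each belongs to a different cone, which proves Theorem 2. ∎

## 7 Conclusion

The lossless compression that piecewise linear priors allow on a graph does not carry over to the tight isotropic relaxation. Within the class (1), exact formulations have quadratic size except for the $L^1$ prior. Compactness returns once a relative error $\varepsilon$ is allowed, and for truncated priors the optimal dependence on $1/\varepsilon$ has exponent $2/5$.

Three questions remain open. The first is whether the logarithmic factor in the lower bound can be removed. The second is whether priors without a flat tail admit smaller approximate formulations. The third concerns volumetric domains: our lower bounds apply there by restriction to a plane, but the construction of Section 4 uses the fact that directions form a one-parameter family.
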